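# How Small Can a Coherent Transaction Database Be and Still Allow Prediction?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu, Wang, Fu and Yu introduced $(h,k,p)$-coherence and observed that it can leave private items predictable for a researcher while hiding them from an attacker who knows $p$ public items. This paper determines how much data that separation needs when the attacker's knowledge is nearly complete. Suppose that each transaction has one of $c$ private items and exactly $p+d$ public items, where $c\ge2$, $d,k\ge1$ and $1/c<h<1$ are fixed. We show that the smallest coherent database whose private items can be predicted with error at most $\delta$ has $p^{\Theta(\lambda)}$ transactions as $\lambda=\log^*\min(p,1/\delta)$ grows. Exact prediction is therefore impossible at polynomial size, but possible far below the exponential size needed when $h=1/c$. The lower bound is $p^{(1-o(1))\lambda}$, and for $c\ge3$ the constant 1 in its exponent is optimal as $h\to1$. For prediction by exact rules, the lower bound extends to transactions with at most $p+d$ public items.

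**Categories and Subject Descriptors:** G.2.1 [Combinatorics]; K.4.1 [Public Policy Issues]: Privacy

**General Terms:** Theory

**Keywords:** Coherence, transaction database, lower bound, Ramsey theory

## 1. INTRODUCTION

### 1.1 Motivations

A published database serves a researcher who wants to predict private items. It must also resist an attacker who wants to do the same. The coherence model of Xu, Wang, Fu and Yu [1] separates the two by what they know. The researcher sees whole transactions, while the attacker knows at most $p$ public items of a target. The authors point out that an accurate rule with more than $p$ public items can survive in a coherent database.

We ask how far this property can be pushed. Can almost every private item be predictable, while an attacker who misses just one public item learns almost nothing? Two examples show that it can.

**Example 1** Take $p+1$ binary attributes, with one public item for each attribute value. Include one transaction for each assignment, and let its private item be the parity of the assignment. The researcher is always right. An attacker who knows $p$ items sees both private items equally often. The database has $2^{p+1}$ transactions. ■

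**Example 2** In Figure 1, every transaction has three public items, which determine its illness. Any two public items match three transactions, whose illnesses split two to one. The two items *missing* from a transaction form a side of a pentagon for Diabetes and a diagonal for Hepatitis. The example works because this coloring of pairs has no monochromatic triangle. On six items, Ramsey's theorem rules out such a coloring. ■

| Public items (one transaction per triple) | Private item |
|---|---|
| 123, 234, 345, 145, 125 | Diabetes |
| 124, 134, 135, 235, 245 | Hepatitis |

**Figure 1. A $(2/3,3,2)$-coherent database with exact prediction**

Example 2 suggests that some slack in the breach probability allows a much smaller database, and that Ramsey theory limits the saving. We show that this is so for every database of this kind, however irregular.

Attackers with bounded knowledge also appear in $k^m$-anonymity [2] and LKC-privacy [3]. Brickell and Shmatikov [4] compared the gains of researchers and attackers experimentally. These works do not give size bounds for our problem. The closest bound we know is due to Frankl and Pach [5]. It yields $2^{p+1}$ when all private items must be *exactly* equally likely, and it does not apply once any slack is allowed. With slack, we know of no earlier superlinear lower bound.

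Iterated logarithms arise from Ramsey-type arguments in distributed coloring [6], finitary coloring [7] and private learning [8]. Those arguments start from an algorithm that is defined on all tuples of a large domain. A database may instead be sparse, have arbitrary multiplicities and use any number of items. Our main task is to find a structure inside it to which Ramsey's theorem applies.

Our construction builds on the shift graph method of Pudlák and Rödl [9], developed further in [10, 11]. From it we take the idea of splitting a tuple into windows, so that deleting an element shifts exactly the later windows. We also use the standard local construction of well-spaced marks on a path [6, 7, 12]. The resulting colorings serve only as a tool here.

### 1.2 Contributions

Let each transaction have one of $c$ private items and exactly $p+d$ public items. Fix $c,d,k$ and $1/c<h<1$. Let $\delta$ be the researcher's error, and put $\lambda=\log^*\min(p,1/\delta)$.

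**Contribution 1** Our main result is that a coherent database needs at least $p^{\lambda-O(\log^*\lambda)}$ transactions. The bound concerns the published database, so it holds for every anonymization method and every predictor. In particular, for fixed $s$ and large $p$, a database with at most $p^s$ transactions forces an error of at least the reciprocal of a tower of twos of height $s+O(\log^* s)$. For prediction by exact rules, we also prove the bound when transactions have unequal lengths of at most $p+d$ public items.

**Contribution 2** We construct coherent databases with $p^{O(\lambda)}$ transactions, for all large $\lambda$. For $c\ge3$ and $h>1/2$, the exponent is at most $(\lambda+O(1))/(2h-1)$, which approaches the lower bound as $h\to1$. Relational tables, in contrast, need exponential size when $d=1$ and $\delta<1-h$ is fixed.

Section 2 states the problem and the theorems. Section 3 proves the lower bounds, and Section 4 gives the construction. Section 5 examines the assumptions one at a time. Section 6 concludes.

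## 2. PROBLEM STATEMENTS

A database $D$ is a nonempty multiset of $n$ transactions. Each transaction consists of a set of public items, called its *public part*, and exactly one private item from $[c]=\{1,\dots,c\}$. Logarithms are to base 2, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1.

### 2.1 Coherence

The *cohort* of a public itemset $\beta$ consists of the transactions that contain $\beta$. Its size is $\mathrm{Sup}(\beta)$.

**Definition 1 (Coherence [1])** A public itemset $\beta$ with $|\beta|\le p$ and $\mathrm{Sup}(\beta)>0$ is a *mole* if $\mathrm{Sup}(\beta)<k$, or if one private item occurs in more than a fraction $h$ of its cohort. A database without moles is *$(h,k,p)$-coherent*. ■

### 2.2 Prediction

**Definition 2** $D$ is *$(L,\delta)$-predictable* if every public part has exactly $L$ items, and some function $g$ from $L$-sets to $[c]$ returns the private item of all but at most $\delta n$ transactions. ■

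A rule $\beta\to e$ is *exact* if every transaction in the cohort of $\beta$ has private item $e$. It *covers* those transactions. There is no limit on the size of $\beta$.

### 2.3 Problem

**Definition 3** Given $c,d,h,k$, let $N(p,\delta)$ be the least size of a database that is both $(h,k,p)$-coherent and $(p+d,\delta)$-predictable. Put $\lambda=\log^*\min(p,1/\delta)$, where $1/0=\infty$. ■

**Theorem 1** There is an absolute constant $C$ such that, for all $c\ge2$, $d,k,p\ge1$, $0<h<1$ and $0\le\delta<1$,
$$N(p,\delta)\ \ge\ p^{\,\lambda-\log^*\lambda-\log^*(cd/(1-h))-C}.$$

**Theorem 2** Let $D$ be $(h,k,p)$-coherent with $h<1$, and let $d\ge1$. Suppose that every transaction has at most $p+d$ public items and is covered by an exact rule. Then, for an absolute constant $C$,
$$n\ \ge\ p^{\,\log^*p-\log^*\log^*p-\log^*(cd)-C}.$$

**Theorem 3** Fix $c\ge2$, $d,k\ge1$ and $1/c<h<1$. For all sufficiently large $\lambda$:

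(a) $N(p,\delta)\le p^{O(\lambda)}$, where the constant depends only on $c$ and $h$;

(b) if $c\ge3$ and $h>1/2$, then $N(p,\delta)\le p^{(\lambda+O(1))/(2h-1)}$.

Theorems 1 and 3 together give $N(p,\delta)=p^{\Theta(\lambda)}$ under the assumptions of Theorem 3. Their proofs use two known facts.

**Fact 1 (Erdős and Rado [13])** Let $\mathrm{Ram}(t,m,r)$ be the least $M$ such that every $r$-coloring of the $t$-subsets of an $M$-set has a monochromatic $m$-subset. For $m\ge t$ and $r\ge2$, their tower bound gives
$$\log^*\mathrm{Ram}(t,m,r)\le t+\log^*(mr)+O(1),$$
with an absolute constant.

**Fact 2 (Shift graphs [9]; see [11, Theorem 1.3])** If $w\ge\log^*q+5$, there is a 3-coloring $\phi$ of the $w$-subsets of $[q]$ such that $\phi(x_1,\dots,x_w)\ne\phi(x_2,\dots,x_{w+1})$ whenever $x_1<\dots<x_{w+1}$.

## 3. LOWER BOUNDS

We walk through the database, at each step forgetting $d$ items and moving to a random transaction that contains the rest. Coherence makes the private item change often. Ramsey's theorem shows that an accurate predictor can follow these changes only if the walk moves away from its starting point. A small database has too few distant transactions to allow this.

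Let $D$ be $(h,k,p)$-coherent and $(L,\delta)$-predictable, with $L=p+d$ and predictor $g$. For an integer $t\ge1$, put
$$M=\mathrm{Ram}\big(t,\,t(d+1),\,c^{2^t}\big),\qquad \gamma=(1-h)^t\Big/\binom{M}{td},$$
$$R=\lceil 2t/\gamma\rceil,\qquad Q=tR,\qquad K=\lceil16Q^2d^2/\gamma\rceil .$$
Since $1\le td<M$, we have $1/\gamma\ge M$, and so $K\ge Qd+M$. We assume that $L\ge K$ and $\delta\le1/K$, and we will show that
$$n\ge(L/K)^t.\tag{1}$$

### 3.1 A Random Walk

Choose a transaction $\tau_0$ uniformly from $D$. We write $T_j$ for the public part of $\tau_j$. Choose pairwise disjoint $d$-subsets $A_1,\dots,A_Q$ of $T_0$ uniformly at random, and call them *blocks*. For $j=1,\dots,Q$, choose $\tau_j$ uniformly from the cohort of $T_{j-1}\setminus A_j$.

The *fresh* items $F_j=T_0\setminus(A_1\cup\dots\cup A_j)$ always remain in $T_j$. Hence $T_{j-1}\setminus A_j$ has exactly $p$ items and a nonempty cohort. Call $H_j=T_0\setminus T_j$ the *holes* and $Y_j=T_j\setminus T_0$ the *foreign items*.

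**Observation 1** The walk has the following properties.

1. $|H_j|=|Y_j|$, $Y_{j-1}\subseteq Y_j$, and $H_j\subseteq H_{j-1}\cup A_j$.
2. Given $\tau_0,\dots,\tau_j$ and $A_1,\dots,A_j$, the remaining blocks are uniformly random disjoint $d$-subsets of $F_j$.
3. Given all blocks and $\tau_0,\dots,\tau_{j-1}$, the private items of $\tau_j$ and $\tau_{j-1}$ differ with probability at least $1-h$.

The first two follow from the construction, and the third from coherence. ■

**Lemma 1** For each $j$, the predictor errs on $\tau_j$ with probability at most $2\delta$.

*Proof:* Consider an ideal step that forgets a uniform $d$-subset of the whole current public part and then moves to a uniform member of the cohort. Started from a uniform transaction, it reaches a given transaction with public part $T$ with probability
$$\sum_{\beta\subset T,\ |\beta|=p}\frac{\mathrm{Sup}(\beta)}{n\binom Ld}\cdot\frac1{\mathrm{Sup}(\beta)}=\frac1n.$$
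So ideal steps preserve the uniform distribution.

Our walk chooses its block uniformly among at least $\binom{L-Qd}{d}$ subsets. Given the past, each of its transition probabilities is therefore at most $\rho=\binom Ld/\binom{L-Qd}d$ times the ideal one. By induction, $\Pr[\tau_j=\tau]\le\rho^j/n$ for each transaction $\tau$. Finally,
$$\rho^{-Q}\ge\Big(1-\frac{Qd}{L-d}\Big)^{Qd}\ge1-\frac{Q^2d^2}{L-d}\ge\frac12 .\quad■$$

**Lemma 2** $\Pr[\,|H_Q|\ge t\,]\le n(Qd/L)^t$.

*Proof:* Given $\tau_0$, the union of the blocks is a uniform $Qd$-subset of $T_0$, and it contains $H_Q$. For a fixed public part $T$ with $|T_0\setminus T|\ge t$, this union contains $T_0\setminus T$ with probability at most $(Qd/L)^t$. Sum over the transactions. ■

### 3.2 Forcing New Holes

Divide the walk into $R$ *rounds* of $t$ steps. Consider a round that starts at time $j$, and write $X=H_j$ and $Y=Y_j$. The sets $X$ and $F_j$ are disjoint. For $Z\subseteq X$ and $S\subseteq F_j$, put
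$$T(Z,S)=\big(T_0\setminus(Z\cup S)\big)\cup Y.$$
If $|Z|+|S|=|X|$, this is an $L$-set. The predictor is then defined on it, whether or not it occurs in $D$.

**Definition 4** If $|X|<t$, a set $W\subseteq F_j$ is *homogeneous* when, for each $Z\subseteq X$, the value $g(T(Z,S))$ is the same for all $S\subseteq W$ of size $|X|-|Z|$. If $|X|\ge t$, every set counts as homogeneous. A round is *successful* if the union of its blocks is homogeneous and the private item changes at each of its $t$ steps. ■

**Lemma 3** Each round is successful with probability at least $\gamma$.

*Proof:* Condition on the walk and the blocks up to the start of the round. We claim that every $M$-subset of $F_j$ contains a homogeneous $td$-subset. This is trivial if $|X|\ge t$, so let $|X|<t$.

Order the items, and let $V[i]$ denote the $i$ smallest items of a set $V$. Color each $t$-set $V$ by the vector
$$\Big(g\big(T(Z,V[\,|X|-|Z|\,])\big)\Big)_{Z\subseteq X}.$$
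There are at most $c^{2^t}$ colors, so there is a monochromatic set of size $t(d+1)$. Let $W$ consist of its $td$ smallest items. Every $S\subseteq W$ with $|S|<t$ is an initial segment of a $t$-subset of the monochromatic set, since we can complete it using the $t$ largest items. Thus $W$ is homogeneous, which proves the claim.

The union of the round's blocks is a uniform $td$-subset of $F_j$, and $|F_j|\ge L-Qd\ge M$. We may sample it by first choosing a uniform $M$-subset. It is therefore homogeneous with probability at least $1/\binom M{td}$. Given the blocks, all $t$ steps change the private item with probability at least $(1-h)^t$, by Observation 1. ■

**Lemma 4** Suppose that a successful round starts at time $j$ with $|H_j|<t$, and that $g$ is correct on $\tau_j,\dots,\tau_{j+t}$. Then $|Y_{j+t}|>|Y_j|$.

*Proof:* Suppose not. Then $Y_i=Y$ and $|H_i|=|X|$ throughout the round. Let $W$ be the union of its blocks. Since $H_i\subseteq X\cup W$, we have $T_i=T(Z_i,S_i)$, where $Z_i=H_i\cap X$ and $S_i=H_i\cap W$.

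The blocks of the round avoid $X$, so $Z_i\subseteq Z_{i-1}$. If $Z_i=Z_{i-1}$, homogeneity gives $g(T_i)=g(T_{i-1})$. This is impossible, because $g$ is correct on both transactions and their private items differ. Hence $Z_i$ shrinks at all $t$ steps, which contradicts $|X|<t$. ■

### 3.3 Counting Transactions

*Proof of Theorem 1:* Call the walk *bad* if $g$ errs on one of $\tau_0,\dots,\tau_Q$, or if $|H_Q|\ge t$. In a walk that is not bad, every round starts with fewer than $t$ holes, and every successful round adds a foreign item. Such a walk has fewer than $t$ successful rounds.

By Lemma 3, the expected number of successful rounds is at least $R\gamma$. Hence $R\gamma\le t+R\Pr[\text{bad}]$, which gives $\Pr[\text{bad}]\ge\gamma/2$. Lemmas 1 and 2 now yield
$$\gamma/2\ \le\ 2(Q+1)\delta+n(Qd/L)^t.$$
The first term on the right is at most $4Q/K\le\gamma/4$. Therefore $n\ge(\gamma/4)(L/(Qd))^t\ge(L/K)^t$, which is (1).

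It remains to choose $t$. Put $a=\log^*(cd/(1-h))$. Since $K\le(M/(1-h))^{O(M)}$, Fact 1 gives
$$\log^*K\le t+\log^*t+a+C_1$$
for an absolute integer constant $C_1\ge0$. Take $t=\lambda-\log^*\lambda-a-C_1-2$. If $t<1$, the theorem is trivial for $C\ge C_1+2$.

Otherwise $\log^*K\le\lambda-2$, so $K<\log\min(p,1/\delta)$. Both assumptions behind (1) hold, and $n\ge(p/\log p)^t$. As $t\log\log p\le\log^*p\cdot\log\log p=O(\log p)$, this is at least $p^{t-O(1)}$. ■

### 3.4 Transactions of Unequal Length

For exact rules, an extremal choice replaces the walk.

*Proof of Theorem 2:* If one public part contains another, an exact rule covering the smaller also covers the larger. Thus *nested public parts have the same private item*.

Let $T_0$ be a largest public part, and let $L=|T_0|$. Then $L>p$, since otherwise $T_0$ would be a mole. Define holes and foreign items relative to $T_0$ as before, and put
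$$K'=t+\mathrm{Ram}\big(t,\,2t+d,\,(c+1)^{t2^t}\big).$$
Suppose that $L\ge K'$ and $n<(L/K')^t$. We will find a mole.

For a uniform $K'$-subset $I$ of $T_0$, the expected number of transactions that have at least $t$ holes, all in $I$, is at most $n(K'/L)^t<1$. Fix an $I$ for which there are none. Call a public part of $D$ *near* if its holes lie in $I$. Then $T_0$ is near, and every near part has fewer than $t$ holes.

Choose a near part whose foreign set $Y$ is as large as possible, and let $X$ be its set of holes. For $Z\subseteq X$ and $S\subseteq I\setminus X$, define $T(Z,S)$ as in Section 3.2. Its *status* is its private item if it is a public part of $D$, and "absent" otherwise.

Color each $t$-subset $V$ of $I\setminus X$ by the statuses of $T(Z,V[i])$, for all $Z\subseteq X$ and $0\le i<t$. As in Lemma 3, we obtain $W\subseteq I\setminus X$ of size $t+d$ with the following property. For $S\subseteq W$ with $|S|<t$, the status of $T(Z,S)$ depends only on $Z$ and $|S|$.

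Among the sets $T(Z,S)$ with $S\subseteq W$ that occur in $D$, choose one with $Z$ minimal. There is at least one, namely $T(X,\emptyset)$. The chosen set is near, so $|S|<t$. Take $d$ items $A\subseteq W\setminus S$, and put $\beta=T(Z,S)\setminus A$. Then $|\beta|\le p$.

Let $T'$ be any public part in the cohort of $\beta$. Its holes lie in $Z\cup S\cup A$, so it is near. Its foreign set contains $Y$, and so equals $Y$. By the minimality of $Z$, we have $T'=T(Z,S')$ for some $S'\subseteq W$ with $|S'|<t$.

Choose $S''\subseteq W$ with $|S''|=|S'|$ that either contains $S$ or is contained in $S$. Then $T(Z,S'')$ occurs in $D$ with the private item of $T'$, and it is nested with $T(Z,S)$. Hence the whole cohort of $\beta$ has one private item, and $\beta$ is a mole.

We conclude that $n\ge(L/K')^t$ whenever $L\ge K'$. Fact 1 gives $\log^*K'\le t+\log^*t+\log^*(cd)+O(1)$. Choose $t$ as in Section 3.3, with $\lambda=\log^*p$ and $a=\log^*(cd)$. ■

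## 4. CONSTRUCTION

### 4.1 From Colorings to Databases

As in Example 2, the private item will be determined by the few items that a transaction lacks.

**Definition 5** A coloring of the $s$-subsets of $[q]$ is *$h$-balanced* if, in every $(s+1)$-subset of $[q]$, each color occurs on at most $h(s+1)$ of its $s$-subsets. ■

**Lemma 5** Let $\chi$ be an $h$-balanced coloring of the $s$-subsets of $[q]$ with colors in $[c]$, where $h\ge1/c+2/(s+1)$. For every $L>p$, there is an $(h,k,p)$-coherent, $(L,s^2/q)$-predictable database with at most $ck(L+1)^s$ transactions. If $q\ge L+s$, it is $(L,0)$-predictable.

*Proof:* Take $m=L+s$ public items, and divide them into $q$ groups of size at most $\lceil m/q\rceil$. Call a set *spread* if its items lie in distinct groups.

For each $s$-set $X$, include $ck$ transactions with public part $[m]\setminus X$. If $X$ is spread, give all of them the color that $\chi$ assigns to its set of groups. Otherwise, use each private item $k$ times. The size is $ck\binom{L+s}s\le ck(L+1)^s$.

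Let $S$ be an $(s+1)$-set, and consider the transactions with $X\subset S$. If $S$ is spread, each private item has share at most $h$, since $\chi$ is balanced. If $S$ is not spread, at most two of its $s$-subsets are spread. Each share is then at most $1/c+2/(s+1)\le h$.

For $\beta\subseteq[m]$ with $|\beta|\le p$, the cohort consists of the transactions with $X\subseteq[m]\setminus\beta$. The set $[m]\setminus\beta$ has at least $s+1$ items. Averaging over its $(s+1)$-subsets bounds every share by $h$. The cohort also has at least $k$ members, so the database is coherent.

The researcher can be correct whenever $X$ is spread. The fraction of other $s$-sets is at most
$$\binom s2\frac{\lceil m/q\rceil-1}{m-1}\le\frac{s^2}{q},$$
and it is zero if $q\ge m$. ■

### 4.2 Balanced Colorings

Put $w=\log^*q+11$, and let $\phi$ be the coloring of Fact 2. With three colors, a single window suffices.

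**Lemma 6** For $1/2<h<1$, there is an $h$-balanced 3-coloring of the $s$-subsets of $[q]$ with $w\le s\le w/(2h-1)$.

*Proof:* Put $b=\lceil(1-h)w/(2h-1)\rceil$ and $s=w+2b-2$, which lies in the stated range. Give $y_1<\dots<y_s$ the color $\phi(y_b,\dots,y_{b+w-1})$.

Consider $x_1<\dots<x_{s+1}$. Deleting any of the first $b$ elements gives the color $\phi(x_{b+1},\dots,x_{b+w})$. Deleting any of the last $b$ gives the different color $\phi(x_b,\dots,x_{b+w-1})$. So every color misses at least $b$ of the $s$-subsets. Finally, $b(2h-1)\ge(1-h)w$ implies $b\ge(1-h)(s+1)$. ■

To reach every $h>1/c$, we use a quantity that advances by almost exactly 1 whenever a window shifts.

**Lemma 7** Fix integers $c\ge2$ and $B\ge1$. There are $\ell=O(w)$ and a map $\psi$ from the $\ell$-subsets of $[q]$ to $\mathbb R/c\mathbb Z$ such that, whenever $x_1<\dots<x_{\ell+1}$,
$$\psi(x_2,\dots,x_{\ell+1})-\psi(x_1,\dots,x_\ell)\in[1,\,1+1/B)\pmod c .$$

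*Proof:* Put $G=cB$. We define local rules on the positions of an increasing sequence, and use them only at positions far enough from its ends. Give position $i$ the type
$$\kappa(i)=\big(\phi(x_i,x_{i+j},\dots,x_{i+(w-1)j})\big)_{j=1,\dots,G}.$$
For $1\le j\le G$, the types $\kappa(i)$ and $\kappa(i+j)$ differ in coordinate $j$.

Process the $3^G$ types in a fixed order. Mark each position of the current type that has no earlier mark within distance $G$. Marks are then more than $G$ apart, and every position is within $G$ of a mark. Whether a position is marked depends only on the entries within distance $Gw+G3^G$.

For a position $i$, let $u\le i<u'$ be the nearest marks. Both are within $2G+1$ of $i$. Put $\Delta=u'-u>G$, and give $i$ the value
$$(i-u)\,\frac{c\lceil\Delta/c\rceil}{\Delta}\pmod c.$$
The slope lies in $[1,1+c/\Delta)\subseteq[1,1+1/B)$. At $i=u'$ the same formula gives $0$ modulo $c$, which agrees with the value of the mark $u'$. Thus the values of any two consecutive positions differ by such a slope.

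The value at $i$ depends only on the entries within distance $r=Gw+G3^G+2G+1$. Take $\ell=2r+1$, and let $\psi$ be the value at the middle position. ■

**Lemma 8** Fix $c\ge2$ and $h>1/c$. There is an $h$-balanced $c$-coloring of the $s$-subsets of $[q]$ with $s=O(w)$ and $h\ge1/c+2/(s+1)$.

*Proof:* Choose $B\ge1$ with $3/(B+1)\le h-1/c$, and take $\ell$ and $\psi$ from Lemma 7. Put $v=B\ell$ and $s=(B+2)v$. Then $2/(s+1)\le3/(B+1)$, as required.

Divide the positions $1,\dots,s$ into the consecutive intervals
$$\text{gap}_0,\ \text{window}_1,\ \text{gap}_1,\ \dots,\ \text{window}_B,\ \text{gap}_B,$$
where gaps have length $v$ and windows have length $\ell$. For an $s$-set in increasing order, let $\theta\in\mathbb R/c\mathbb Z$ be the sum of $\psi$ over its windows. Its color is $\lfloor\theta\rfloor$ modulo $c$.

Consider $x_1<\dots<x_{s+1}$. Let $U_i$ be its entries at the positions of window $i$, and let $U_i'$ be the entries one position later. Deleting any element whose position is in gap $b$ gives the sum
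$$\theta_b=\sum_{i\le b}\psi(U_i)+\sum_{i>b}\psi(U_i').$$
By Lemma 7, these sums have real representatives with
$$\theta_{B-i}=\theta_B+i+\varepsilon_i,\qquad 0=\varepsilon_0\le\dots\le\varepsilon_B<1.$$
Their integer parts are distinct and lie among $B+2$ consecutive integers. Each color therefore comes from at most $\lceil(B+2)/c\rceil\le(B+1)/c+1$ gaps.

Only $v+1$ positions lie outside the gaps. So each color occurs at most
$$\frac{(B+1)v}{c}+2v+1\le\Big(\frac1c+\frac3{B+1}\Big)(s+1)\le h(s+1)$$
times. ■

*Proof of Theorem 3:* Put $L=p+d$ and $q=\min(2L,\lceil\delta^{-2}\rceil)$, so that $w\le\lambda+O(1)$. Use Lemma 8 for (a) and Lemma 6 for (b). In case (b), $s\ge11$ gives $1/c+2/(s+1)\le1/2<h$. Thus Lemma 5 applies in both cases.

For large $\lambda$, we have $s\le L$ and $s^2\delta\le1$. If $q=2L$, the error is zero. Otherwise it is at most $s^2\delta^2\le\delta$. The size is at most $ck(L+1)^s\le p^{s+1}$ for large $p$. ■

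## 5. PARAMETER STUDIES

We now change one assumption at a time. The arguments are short and standard, and each shows that the answer changes.

### 5.1 No Slack

**Observation 2** If $h=1/c$ and $\delta<1-1/c$, then $N(p,\delta)\ge2^{p+1}$.

*Proof:* Since $\delta<1-1/c$, some public part occurs unequally often with two private items, say 1 and 2. Let $f(T)$ be the number of occurrences of $T$ with item 1, minus the number with item 2. Coherence forces $\sum_{T\supseteq\beta}f(T)=0$ for all $|\beta|\le p$. Frankl and Pach [5] proved that a nonzero function with this property is nonzero on at least $2^{p+1}$ sets. ■

### 5.2 Relational Tables

**Observation 3** Suppose that $D$ is $(h,k,p)$-coherent and $(p+1,\delta)$-predictable, and that each transaction takes one public item from each of $p+1$ disjoint attributes. Then $n\ge2^{(1-h-\delta)(p+1)}$.

*Proof:* Let $V_1,\dots,V_{p+1}$ be the attributes of a uniform transaction. Fixing all but $V_i$ selects a cohort. Let $\mu$ be the largest share of one value of $V_i$ in that cohort. Transactions with this value receive the same prediction, so $\mu$ is at most $h$ plus the error rate in the cohort.

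The entropy of $V_i$ given the other attributes is therefore at least $\mathbb E[-\log\mu]\ge\mathbb E[1-\mu]\ge1-h-\delta$. By the chain rule, these $p+1$ conditional entropies sum to at most $\log n$. ■

The saving in Theorem 3 thus depends on transactions having no attribute structure.

### 5.3 Weaker Attackers

**Observation 4** Fix $c$, $k$ and $h>1/c$. There is a constant $C'$ such that $N(p,0)=O(p^2)$ whenever $C'\log p\le d\le p$.

*Proof:* Take $p+d+2$ items, and give each pair an independent uniform private item. Include $k$ copies of the complement of each pair, with that private item. By Hoeffding's inequality, the probability that some private item has share above $h$ among the pairs of some $(d+2)$-set is at most
$$c\,(p+d+2)^{d+2}\exp\Big(-2(h-1/c)^2\tbinom{d+2}2\Big).$$
This is below 1 for large $C'$. Coherence follows by averaging, as in Lemma 5. ■

### 5.4 Unequal Lengths with Errors

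Theorem 1 needs its assumption of equal lengths. Take the $p+1$ singletons of $[p+1]$, with two private items in alternation. Add the whole set $[p+1]$ twice, once with each private item. This database has $p+3$ transactions and is $(2/3,2,p)$-coherent, yet a predictor need only err once.

## 6. CONCLUSION AND FUTURE WORK

Coherence can separate a researcher from an attacker who misses a fixed number of public items, but the separation has a price in data. For equal-length transactions, a fixed number $c$ of private items and fixed $1/c<h<1$, that price is $p^{\Theta(\log^*\min(p,1/\delta))}$ transactions.

These results are asymptotic, and they give no useful bound for the small values of $p$ in the experiments of [1]. The construction describes a limit of the model and is not a recommended way to publish data. An attacker who knows the $s$ items that a target *lacks* can predict as well as the researcher.

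Two questions remain. The first is the exact constant in the exponent for fixed $h$, which for $c\ge3$ and $h>1/2$ lies between $1$ and $1/(2h-1)$. The second is how the size falls from $p^{\Theta(\log^*p)}$ to $O(p^2)$ as $d$ grows from a constant to order $\log p$.
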